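# Short proofs for the Steiner problem in count matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a graph with non-negative edge lengths and a set $T$ of terminals, the Steiner problem for count matroids asks for a shortest $(k,l)$-tight subgraph containing $T$. Jordán, Kobayashi, Mahara and Makino proved three main results about it. For $(k,l)=(2,3)$ it is NP-hard, both with metric lengths and with unit lengths and two terminals. For metric lengths, $k\ge2$, $l=k+1$ and $|T|\ge 2k$, the best solution on vertex set $T$ is within a factor $k+1$ of the optimum. For metric lengths and $(k,l)=(2,3)$, some optimal solution has at most $15|T|-1$ vertices, so this case is polynomially solvable for fixed $|T|$.

We give simpler, self-contained proofs of all three results by counting edges. The proofs also show that lengths 1 and 2 suffice for metric hardness, and that $15|T|-1$ can be replaced by $\max\{2,15|T|-36\}$.

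**Keywords:** Count matroid; Steiner problem; Minimally rigid graph

## 1 Introduction

All graphs in this paper are simple. For a vertex set $X$ of a graph $H$, let $i_H(X)$, or just $i(X)$, count the edges with both ends in $X$. Fix integers $k\ge1$ and $l\le 2k-1$. The graph $H$ is *$(k,l)$-sparse* if
$$i_H(X)\le k|X|-l\qquad\text{whenever } |X|\ge2,$$
and *$(k,l)$-tight* if, in addition, it has exactly $k|V(H)|-l$ edges. The sparse edge sets of a graph are the independent sets of its *count matroid*, see [3].

An instance of the *Steiner problem for count matroids* consists of a graph $G=(V,E)$ with $|V|\ge2$, lengths $w:E\to\mathbb R_{\ge0}$, and a non-empty set $T\subseteq V$ of terminals. A *solution* is a $(k,l)$-tight subgraph $H$ containing $T$, and its total length $w(H)$ is to be minimized. The instance is *metric* if $G$ is complete and $w$ obeys the triangle inequality.

In view of Laman's theorem [6], $(2,3)$-tight graphs are also called *minimally rigid*. The case $(k,l)=(2,3)$ is known as the *shortest $T$-rigid subgraph problem*.

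### 1.1 Previous work

The problem was introduced by Jordán, Kobayashi, Mahara and Makino [4] as a generalization of the Steiner tree problem, which is the case $k=l=1$. Their main results are the following.

**(A)** The shortest $T$-rigid subgraph problem is NP-hard for metric instances, and also for instances with $w\equiv1$ and $|T|=2$ [4, Theorems 3.1, 3.3 and 3.4].

**(B)** In a metric instance with $k\ge2$, $l=k+1$ and $|T|\ge2k$, a shortest solution with vertex set $T$ has length at most $k+1$ times the optimum [4, Theorem 4.2].

**(C)** A metric instance of the shortest $T$-rigid subgraph problem has an optimal solution with at most $15|T|-1$ vertices. Hence such instances are polynomially solvable for fixed $|T|$ [4, Theorems 5.6 and 5.8].

Their proof of (A) encodes EXACT 3-COVER by triangle gadgets, with one equality analysis for unit lengths and another for metric lengths. Their proof of (B) uses Nash-Williams' forest decomposition theorem and an inductive construction of tight graphs by extension operations, and it treats $|T|=2k$ separately. Their proof of (C) combines quoted lemmas on minimally rigid graphs, a study of configurations called flowers, and two kinds of local improvement. We know of no other proofs of these results.

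### 1.2 Motivation and new results

We prove (A), (B) and (C) in full, working directly from the sparsity inequalities. Each simplification comes from one observation.

For (A), adding a vertex adjacent to all others turns rigidity into connectivity. One reduction from VERTEX COVER then gives an exact formula for the optimum, valid for both unit and metric lengths. This replaces the triangle gadgets and both equality analyses. Coning is a classical tool [9], recently used by Cong, Xu and Zhao [2] to prove hardness of deletion problems. Our graph is modelled on the Steiner tree reduction of Bern and Plassmann [1], and the final passage to two terminals is taken from [4].

For (B), *every* graph that contains the $k$-th power of a Hamilton path and has the right number of edges is $(k,k+1)$-tight. This removes the extension operations, the induction and the separate case. A greedy choice of a spanning tree replaces Nash-Williams' theorem. The plan of passing from a tree to a cycle and then to a power of that cycle is due to [4].

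For (C), if a vertex and all its neighbours have degree four and none of them can be shortcut, then they form a $K_5$. So shortcutting single vertices suffices, and the second improvement step of [4], which exchanges two vertices for a triangle, is unnecessary. The bound follows by counting the neighbours of a dominating set. The shortcutting strategy and the obstruction at a single vertex (Lemma 5.2) come from [4]; we prove what we need of them here.

Apart from the NP-hardness of VERTEX COVER [5], the only result we quote is that a shortest base of a count matroid can be found in polynomial time [3, 7]. It is used only to turn (B) into an algorithm.

## 2 Preliminary results

We write $d(v)$ for the degree of $v$ and $N(v)$ for its set of neighbours, and put $N[v]=N(v)\cup\{v\}$.

### 2.1 Powers of paths

**Lemma 2.1.** *Let $t\ge k\ge2$, and let $J$ be a graph on $x_1,\dots,x_t$ with exactly $kt-k-1$ edges. If $J$ contains $P=\{x_ix_j:1\le j-i\le k\}$, then $J$ is $(k,k+1)$-tight.*

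*Proof.* Let $X$ be a set of $m\ge2$ vertices. If $m<k$, then $i_J(X)\le\binom m2<k(m-1)$, as required.

Let $m\ge k$, and list $X$ by increasing index. Its $j$-th vertex is joined by $P$ to at most $\min\{j-1,k\}$ earlier ones. So $X$ induces at most $km-\binom{k+1}2$ edges of $P$, with equality for $X=V(J)$. Thus $J$ has only $\binom{k+1}2-k-1$ edges outside $P$, and $i_J(X)\le km-k-1$ even if $X$ induces all of them. $\square$

### 2.2 Critical sets and cones

A vertex set $X$ of a $(2,3)$-sparse graph is *critical* if $i(X)=2|X|-3$. The next two facts are standard.

**Lemma 2.2.** *Let $X$ and $Y$ be critical sets of a $(2,3)$-sparse graph.*

*(i) Every $x\in X$ has a neighbour in $X$, and at least two if $|X|\ge3$.*

*(ii) If $|X\cap Y|\ge2$, then $X\cup Y$ is critical.*

*Proof.* If $|X|=2$, then $X$ induces an edge. If $|X|\ge3$, then $i(X-x)\le2|X|-5=i(X)-2$. This gives (i). Part (ii) follows from $i(X\cup Y)\ge i(X)+i(Y)-i(X\cap Y)\ge2|X\cup Y|-3$. $\square$

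The *cone* over a graph $D$ is obtained by joining a new vertex $r$, the *apex*, to all vertices of $D$. The following is a form of the known formula for the rank of a cone, compare [2, Lemma 13].

**Lemma 2.3.** *Let $D$ have $c\ge1$ components. Among minimally rigid graphs on $V(D)\cup\{r\}$, the least possible number of edges outside the cone over $D$ is $c-1$.*

*Proof.* Put $n=|V(D)|$. Such a graph has $2n-1$ edges. At most $2|Q|-1$ of them lie in $Q\cup\{r\}$ for each component $Q$ of $D$, so at most $2n-c$ lie in the cone.

Conversely, extend a maximal forest of $D$ by $c-1$ edges to a tree on $V(D)$. The cone over this tree has $2n-1$ edges. A set of $m\ge2$ vertices induces at most $(m-1)+(m-2)$ of them if it contains $r$, and at most $m-1$ otherwise. So this cone is minimally rigid. $\square$

## 3 Hardness

**Theorem 3.1.** *The shortest $T$-rigid subgraph problem is NP-hard in each of the following cases:*

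*(a) the instance is metric and all lengths are 1 or 2;*

*(b) $w\equiv1$ and $|T|=2$.*

*Proof.* Let $(A,B)$ be a graph, and let $\tau$ be the size of its smallest vertex cover. For $S\subseteq A$ let $u(S)$ count the edges of $B$ with no end in $S$. Adding one end of each such edge to $S$ gives a cover, so
$$\tau=\min_{S\subseteq A}\bigl(|S|+u(S)\bigr).$$

Build a graph $D$ as follows. Start with the set $A$ and no edges. Add a vertex $q$ adjacent to all of $A$. For each $xy\in B$ add two vertices, each adjacent to $x$ and $y$ only. Let $G_0$ be the cone over $D$, and put $T=V(G_0)-A$.

For $S\subseteq A$, the graph $G_0[T\cup S]$ is the cone over a graph with $1+2u(S)$ components: that of $q$, and two isolated vertices for each edge missed by $S$. A minimally rigid graph on $T\cup S$ has $2|T|-3+2|S|$ edges. By Lemma 2.3, the least possible number of them outside $G_0$ is $2u(S)$.

(a) Give length 1 to the edges of $G_0$ and length 2 to all other pairs. This is a metric instance, with optimum
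$$\min_{S\subseteq A}\bigl(2|T|-3+2|S|+2u(S)\bigr)=2|T|-3+2\tau.$$

(b) In $G_0$ itself, a solution with vertex set $T\cup S$ exists exactly when $u(S)=0$. With unit lengths the optimum is therefore again $2|T|-3+2\tau$.

While $|T|\ge3$, join a new vertex $s$ to two terminals $a,b$ by unit edges, and replace $a,b$ by $s$ in $T$. A solution of the new instance contains two non-adjacent terminals, so it has at least three vertices. By Lemma 2.2(i) it contains $sa$ and $sb$. Adding or deleting a vertex of degree two preserves $(2,3)$-tightness, directly from the definition. Hence the new solutions are exactly the old ones with $s$, $sa$ and $sb$ added, and the optimum grows by 2. Repeating this step leaves two terminals.

In both cases the optimum determines $\tau$, which is NP-hard to compute. $\square$

## 4 Approximation in the metric case

**Theorem 4.1.** *Let $H$ be a solution of a metric instance with $k\ge2$, $l=k+1$ and $|T|\ge2k$. Then there is a solution $J$ with vertex set $T$ and $w(J)\le(k+1)w(H)$.*

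*Proof.* Put $n=|V(H)|$ and $t=|T|$. Let $e_1,\dots,e_{k(n-1)-1}$ be the edges of $H$ in order of non-decreasing length. Let $e_0$ be a shortest edge of $G[V(H)]$, and put $\mu=w(e_0)$.

We choose a spanning tree $F=\{f_0,\dots,f_{n-2}\}$ on $V(H)$, starting with $f_0=e_0$. Suppose that the forest $\{f_0,\dots,f_{j-1}\}$ has been chosen, where $1\le j\le n-2$. A component with $m\ge1$ edges has $m+1$ vertices, which induce fewer than $km$ edges of $H$. Hence one of $e_1,\dots,e_{kj}$ joins two components, and we take it as $f_j$. For every $j\ge0$ we then have $k\,w(f_j)\le w(e_{kj})+\dots+w(e_{kj+k-1})$. Summing gives
$$k\,w(F)\le w(H)+\mu.$$

As usual [8], walk around $F$ using every edge twice, and skip non-terminals and repeated vertices. This gives a cycle $C=x_1x_2\dots x_t$ on $T$ with $w(C)\le2w(F)$.

Make a list of $kt$ entries $(i,h)$, for $1\le i\le t$ and $1\le h\le k$, where $(i,h)$ names the edge $x_ix_{i+h}$ (indices modulo $t$). By the triangle inequality, the entries with a given $h$ have total length at most $h\,w(C)$. So the whole list has length at most
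$$\binom{k+1}{2}w(C)\le(k+1)k\,w(F)\le(k+1)\bigl(w(H)+\mu\bigr).$$

Delete the entry $(t,1)$ and the $k$ entries $(i,k)$ with $i>t-k$. Each has length at least $\mu$, so the remaining entries form a graph $J$ with $w(J)\le(k+1)w(H)$.

Distinct entries $(i,h)$ and $(i',h')$ name the same edge only if $t=2k$, $h=h'=k$ and $|i-i'|=k$, and then one of them was deleted. Thus $J$ has exactly $kt-k-1$ edges. No entry with $i+h\le t$ was deleted, so $J$ is $(k,k+1)$-tight by Lemma 2.1. $\square$

This proves (B). Under the hypotheses of the theorem, computing a shortest base of the count matroid of $G[T]$ is therefore a polynomial time $(k+1)$-approximation algorithm.

## 5 Small optimal solutions in the metric case

We show that in a minimally rigid graph a fixed proportion of the vertices can be shortcut. In a smallest optimal solution all such vertices must be terminals.

### 5.1 Removable vertices

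Let $H$ be a minimally rigid graph on $n\ge3$ vertices. All its degrees are at least two by Lemma 2.2(i). For a vertex $v$ and a non-empty set $X$ avoiding $v$, sparsity applied to $X\cup\{v\}$ gives
$$i(X)\le2|X|-1-|X\cap N(v)|.\tag{1}$$

A pair of neighbours of $v$ is *blocked at $v$* if it lies in a critical set avoiding $v$. Such a set is a *witness* of the pair. In particular, two adjacent neighbours of $v$ form a blocked pair.

A vertex $v$ with $d(v)\le4$ is *removable* if $N(v)$ contains $d(v)-2$ disjoint unblocked pairs, and *stuck* otherwise.

**Lemma 5.1.** *Let $v$ be removable. Deleting $v$ and adding $d(v)-2$ disjoint unblocked pairs of its neighbours as edges gives a minimally rigid graph.*

*Proof.* The new graph is simple and has $2(n-1)-3$ edges. A set $X$ inducing exactly one new edge is not critical in $H$, so $i_H(X)\le2|X|-4$. A set inducing two contains four neighbours of $v$, so $i_H(X)\le2|X|-5$ by (1). Hence sparsity is preserved. $\square$

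The next lemma combines the classical degree three argument [6] with the obstruction found in [4, Lemmas 5.3 and 5.5].

**Lemma 5.2.** *A stuck vertex $v$ has degree four and has a neighbour $p$ that belongs to every pair blocked at $v$. Moreover, if $d(p)\le4$, then $N[p]=N[v]$.*

*Proof.* By (1), no critical set avoiding $v$ contains three neighbours of $v$. So Lemma 2.2(ii) shows that
$$\text{witnesses of distinct blocked pairs } xy \text{ and } xz \text{ meet only in } x.\tag{2}$$

The blocked pairs contain no triangle. Indeed, let $X,Y,Z$ be witnesses of $xy,yz,zx$, and let $U$ be their union. By (2), $|X|+|Y|+|Z|=|U|+3$ and $i(U)\ge i(X)+i(Y)+i(Z)=2|U|-3$. Then $U$ is critical and contains three neighbours of $v$, which is impossible.

Thus any three neighbours include an unblocked pair. As $v$ is stuck, it follows that $d(v)=4$ and that each of the three partitions of $N(v)$ into two pairs includes a blocked pair. These three blocked pairs intersect pairwise and do not form a triangle, so they share a vertex $p$. Any further blocked pair would complete a triangle.

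Suppose that $d(p)\le4$, and take witnesses of the three pairs. By Lemma 2.2(i) and (2), they meet $N(p)-v$ in three disjoint non-empty sets, which must be singletons. By Lemma 2.2(i) again, each witness consists of two adjacent vertices. Hence $N(p)-v=N(v)-p$. $\square$

**Theorem 5.3.** *A minimally rigid graph on $n\ge3$ vertices has at least $(n+36)/15$ removable vertices.*

*Proof.* Suppose that all vertices of some set $N[v]$ are stuck. By Lemma 5.2, $v$ has a neighbour $p$ with $N[p]=N[v]$. At any other neighbour $x$ of $v$, the edge $vp$ is a blocked pair. Lemma 5.2 applied to $x$ therefore gives $N[x]=N[v]$ or $N[x]=N[p]$, which is the same set. Thus $N[v]$ induces a $K_5$, contradicting sparsity.

So the set $Z$ of vertices that are not stuck is dominating. Each $z\in Z$ has degree at least five or is removable. In the first case $d(z)+1\le6(d(z)-4)$. In the second case $d(z)+1\le6(d(z)-4)+15$, since $d(z)\ge2$. Stuck vertices have degree four, so $\sum_{z\in Z}(d(z)-4)=2(2n-3)-4n=-6$. If $a$ is the number of removable vertices, then
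$$n\le\sum_{z\in Z}\bigl(d(z)+1\bigr)\le15a-36.\qquad\square$$

### 5.2 The size of an optimal solution

**Theorem 5.4.** *Every metric instance of the shortest $T$-rigid subgraph problem has an optimal solution with at most $\max\{2,15|T|-36\}$ vertices. For fixed $|T|$, such instances can be solved in polynomial time.*

*Proof.* Solutions exist, since a cone over a tree is minimally rigid. Let $H$ be an optimal solution with as few vertices as possible. We may assume that it has at least three.

Suppose that a non-terminal $v$ is removable, and apply Lemma 5.1. Each new edge $xy$ satisfies $w(xy)\le w(xv)+w(vy)$. The new edges are disjoint, so the total length does not increase. This contradicts the choice of $H$. Hence all removable vertices are terminals, and Theorem 5.3 gives $|V(H)|\le15|T|-36$.

For fixed $|T|$ there are polynomially many subgraphs of the stated size, and we can test them all. $\square$

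Since $\max\{2,15|T|-36\}\le15|T|-1$, this proves (C). Using Theorem 5.4 for $|T|\le3$ and Theorem 4.1 for $|T|\ge4$, we also recover the 3-approximation algorithm of [4] for all metric instances of the shortest $T$-rigid subgraph problem.

## 6 Concluding remarks

Theorem 5.3 involves neither lengths nor terminals, so it may be useful in other inductive arguments on minimally rigid graphs. Stuck vertices can be numerous. In the cone over a tree whose inner vertices all have degree three, every inner vertex is stuck, and these make up almost half of the graph.

We have not improved the factor $k+1$ in Theorem 4.1 or the coefficient 15 in Theorem 5.4, and we do not claim that either is best possible.

## References

[1] M. Bern and P. Plassmann, The Steiner problem with edge lengths 1 and 2, *Inform. Process. Lett.* 32 (1989) 171–176.

[2] Y. Cong, C. Xu and Y. Zhao, Destroying rigidity in the plane, arXiv:2610.38396, 2026.

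[3] A. Frank, *Connections in combinatorial optimization*, Oxford University Press, 2011.

[4] T. Jordán, Y. Kobayashi, R. Mahara and K. Makino, The Steiner problem for count matroids, manuscript, December 2020. Conference version in Proc. IWOCA 2020. Statement numbers refer to the manuscript.

[5] R.M. Karp, Reducibility among combinatorial problems, in: *Complexity of Computer Computations*, Plenum, 1972, pp. 85–103.

[6] G. Laman, On graphs and rigidity of plane skeletal structures, *J. Engineering Math.* 4 (1970) 331–340.

[7] A. Lee and I. Streinu, Pebble game algorithms and sparse graphs, *Discrete Math.* 308 (2008) 1425–1437.

[8] D.J. Rosenkrantz, R.E. Stearns and P.M. Lewis II, An analysis of several heuristics for the traveling salesman problem, *SIAM J. Comput.* 6 (1977) 563–581.

[9] W. Whiteley, Cones, infinity and 1-story buildings, *Structural Topology* 8 (1983) 53–70.
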